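# Weight decay minimizes the nuclear norm in a time set by the rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on two factors $A,B$, such as the key and query matrices of an attention head, is commonly read as a nuclear-norm penalty on $W=AB^\top$. The known justifications compare the local minima and the values of the two objectives. They do not show that training solves the nuclear-norm problem. The obstacle is that weight decay erases unused directions exponentially fast, and gradient noise vanishes along with them.

We prove that plain stochastic gradient descent (SGD) nevertheless solves this problem, and we determine how long it takes. Suppose that the gradient in $W$ has at most $K$ singular values above $\lambda/2$, where $\lambda$ is the decay strength, and that the inner dimension is at least $K$. Under a weak non-degeneracy condition on the noise, SGD meets the nuclear-norm optimality conditions to accuracy $\varepsilon$ within training time
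$$\mathrm{poly}\cdot(1+\lambda/\varepsilon)^{K}.$$
This holds for any smooth loss, with other parameters trained simultaneously. For convex losses it gives global optimality, in time polynomial in the dimension when $K$ is bounded. A matching lower bound shows that the base and the exponent are exact for general losses. The noise is needed: already for $K=2$, full-batch descent can take exponential time, while exponentially small gradient noise makes the time polynomial.

## 1 Introduction

The effect of weight decay is best understood where two weight matrices are multiplied. An attention head depends on its parameters only through $W_K^\top W_Q$ and $PW_V$, and a low-rank adapter is a product by design. Writing $W=AB^\top$ for one such product and $\theta$ for all other parameters, training descends
$$\mathcal L_{L2}(A,B,\theta)=L(AB^\top,\theta)+\tfrac\lambda2\big(\|A\|^2+\|B\|^2\big).$$
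Kobayashi, Akram and von Oswald [1] explain the low rank of trained attention layers by comparing this objective with
$$\mathcal L_*(W,\theta)=L(W,\theta)+\lambda\|W\|_* .$$
They show that the two have the same local minima, subject to the rank constraint, and that their difference decays exponentially along gradient flow.

This leaves a basic question open: **does training actually minimize $\mathcal L_*$, and how fast?** The two objectives also agree at every saddle of $\mathcal L_{L2}$, including saddles whose rank is too low to be optimal. To leave one, training must regrow a direction that weight decay has been shrinking since the start. Minibatch noise does not supply a fresh seed. An SGD step multiplies the stacked factors by a matrix, so the noise in a direction is proportional to what remains of it.

We answer the question with the following contributions.

- **A convergence theorem for unmodified SGD with weight decay** (Theorem 3.2). Within time $\mathrm{poly}\cdot(1+\lambda/\varepsilon)^{\min(r,K)}$, a head of dimension $r$ either meets the optimality conditions of $\mathcal L_*$ or uses all $r$ of its dimensions. The first outcome is guaranteed when $r\ge K$. No convexity, restricted isometry or small initialization is assumed.
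- **Global optimality for convex losses** (Corollary 3.3). Neither the required inner dimension nor the exponent depends on the number of samples or on the size of $W$, beyond their effect on $K$.
- **A matching lower bound** (Theorem 3.4). The worst-case training time is $(1+\lambda/\varepsilon)^K$ up to polynomial factors.
- **An exponential separation between SGD and full-batch descent** (Theorem 3.5), caused by noise that cannot increase the rank of the stacked factors.

## 2 Related Work

The variational formula for the nuclear norm is classical [2], as is the use of factorizations to solve convex matrix problems [3]. Rank-deficient local minima are globally optimal for convex losses [4]. Strict-saddle landscapes are known under conditioning or overparametrization assumptions [5, 6], including for linearized low-rank adaptation when the rank exceeds the order of the square root of the sample size [7]. Wang and Jacot [8] and Kobayashi et al. [1] relate the minima of the two objectives for general losses. These results give no convergence time for unperturbed training.

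Gradient descent almost surely does not converge to a strict saddle [9], but it can take exponential time to pass a chain of them [10]. Polynomial guarantees inject noise into the parameters [11, 12], or assume a lower bound on the noise along the escape direction [13]. No such lower bound holds here. Methods designed for factorized problems add perturbations or preconditioning [14, 15], or steps on the unfactorized problem [16]. Analyses without these devices treat special losses, such as principal components and matrix sensing [17, 18]. To our knowledge, no convergence time was known for SGD with weight decay on general factorized convex losses.

Another line of work studies how training *loses* rank, through weight decay [19, 20] or through noise [21]. We study how it regains the rank that it needs.

The proof borrows several ideas. Lemma A.5 adapts the coupling argument of Jin et al. [12]. Escape times that compound from one saddle to the next appear in Du et al. [10], and growth by one rank at a time in Li, Luo and Lyu [22]. Tracking volumes of linearized dynamics is classical [23], and small noise has been used to bound Lyapunov exponents from below [24]. The main new ingredient is Lemma A.6. It shows that the noise steers arbitrarily small directions, without help from any lower bound on their size.

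## 3 Theoretical results

### 3.1 Preliminaries

#### 3.1.1 Considered losses and dynamics

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. Let $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{n\times r}$ and $x=(A,B,\theta)$. The loss is $L=\mathbb E\,\ell(W,\theta;\omega)\ge0$, and it includes any regularizer on $\theta$. With independent samples $\omega_t$, SGD is
$$x_{t+1}=x_t-\eta\nabla f(x_t;\omega_t),\qquad f=\ell(AB^\top,\theta;\omega)+\tfrac\lambda2(\|A\|^2+\|B\|^2).$$
The *training time* of step $t$ is $\eta t$. Set
$$Z=\begin{pmatrix}A\\B\end{pmatrix},\qquad \widehat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad G=-\nabla_W\ell,\qquad H(x;\omega)=\widehat G-\lambda I .$$
Then
$$Z_{t+1}=\big(I+\eta H(x_t;\omega_t)\big)Z_t. \tag{1}$$
The mean $H(x)$ satisfies $\nabla_Z\mathcal L_{L2}=-H(x)Z$. Its eigenvalues are $\pm\sigma_i(\nabla_WL)-\lambda$, together with $|m-n|$ copies of $-\lambda$.

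#### 3.1.2 Assumptions

One integer $M$ bounds every quantity on which the dependence will be polynomial. Let $\Omega=\{x:\mathcal L_{L2}(x)\le\mathcal L_{L2}(x_0)+1\}$.

**(A1) Smoothness.** The numbers $mn$, $\dim x$, $\lambda$, $1/\lambda$, $1/\varepsilon$ and $\mathcal L_{L2}(x_0)$ are at most $M$. For some $R\le M$, the set $\Omega$ lies in the ball $\|x\|\le R-2$. For $\|x\|\le R$ and all $\omega$, the first three derivatives of $\ell$ in $(W,\theta)$, and of $f$ in $x$, have norm at most $M$.

**(A2) Noise.** For $\|x\|\le R$, the conditional law of $\nabla_W\ell$ given $\nabla_\theta\ell$ has a density bounded by $e^M$.

**(A3) Rank.** On $\Omega$, at most $K\ge1$ singular values of $\nabla_WL$ exceed $\lambda/2$. With $q=\min(r,K)$, we have $3q\le\min(m,n)$ and $\sigma_q(Z_0)\ge e^{-M}$.

The density bound and the initialization scale enter only through their logarithms. In any model, (A2) can be enforced by adding exponentially small independent noise to $\nabla_W\ell$, which preserves the form (1). If $\|\nabla_WL\|_*\le\Gamma$, then $K=\lceil2\Gamma/\lambda\rceil$ is valid.

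#### 3.1.3 Optimality conditions

**Definition 3.1.** A point $x$ is *$\varepsilon$-stationary for $\mathcal L_*$* if
$$\|\nabla\mathcal L_{L2}(x)\|\le M^{-2}\qquad\text{and}\qquad\|\nabla_WL\|_{\rm op}\le\lambda+\varepsilon .$$

With zero tolerances these conditions give $\nabla_\theta L=0$ and $-\nabla_WL\in\lambda\,\partial\|W\|_*$. This is stationarity of $\mathcal L_*$ with no rank constraint.

### 3.2 Optimization dynamic of SGD

All proofs are in Appendix A.

**Theorem 3.2.** There are absolute constants $C,M_0$ with the following property. Assume (A1)–(A3) with $M\ge M_0$, and let
$$T\ge M^C\Big(1+\frac\lambda\varepsilon\Big)^{q},\qquad e^{-M}\le\eta\le\frac1{M^CT}.$$
With probability at least $1-e^{-M}$, there is a step $t\le T/\eta$ at which one of the following holds:

1. $x_t$ is $\varepsilon$-stationary for $\mathcal L_*$;
2. $r<K$, $\|\nabla\mathcal L_{L2}(x_t)\|\le M^{-2}$ and $\sigma_r(W_t)\ge M^{-C}$.

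Moreover, $\mathcal L_{L2}(x_{t'})\le\mathcal L_{L2}(x_t)+M^{-2}$ for all $t\le t'\le T/\eta$.

To see where the rate comes from, consider a plateau of rank $k$ on which $\|\nabla_WL\|_{\rm op}>\lambda+\varepsilon$. We show that the noise turns the $(k+1)$-th singular direction of $Z$ towards an unstable direction, however small it is. It then grows at rate about $\varepsilon$ or more, while each later direction decays at rate about $\lambda$ or less. A direction that has decayed for time $\tau$ therefore needs time at most about $\lambda\tau/\varepsilon$ to return. Each additional rank multiplies the elapsed time by at most $1+\lambda/\varepsilon$.

The proof allows the rank to fall as well as rise, and allows the iterates to drift along sets of saddles.

### 3.3 Case study: convex losses

**Corollary 3.3.** In Theorem 3.2, suppose that $\theta$ is absent, $L$ is convex and $r\ge K$. With probability at least $1-e^{-M}$, the last iterate $W=W_{\lfloor T/\eta\rfloor}$ satisfies
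$$L(W)+\lambda\|W\|_*\le\min_{W'\in\mathbb R^{m\times n}}\big\{L(W')+(\lambda+\varepsilon)\|W'\|_*\big\}+\frac1M .$$

For example, consider the softmax cross-entropy of logits $Wu$ with inputs $\|u\|\le1$. Every sample gradient has nuclear norm at most $\sqrt2$, so $K=\lceil3/\lambda\rceil$ is valid. For fixed $\lambda$ and $\varepsilon$, a constant inner dimension then suffices under (A1)–(A3). The number of steps is polynomial in $M$.

### 3.4 Sharpness

The first result shows that the bound cannot be improved by more than a polynomial factor.

**Theorem 3.4.** Let $K\ge1$ and $\lambda,\varepsilon>0$. There are a sample loss with $r=K$, $m=n=3K$, $\theta\in\mathbb R$, and an $M$ polynomial in $K,\lambda^{\pm1},\varepsilon^{\pm1}$, with the following property. Take $\theta_0=0$ and any $Z_0$ with $\|Z_0\|\le1$ and $\sigma_K(Z_0)\ge e^{-M}$. Then (A1)–(A3) hold, and for every $\eta\le1/M$ no iterate with $\eta t\le(1+\lambda/\varepsilon)^K$ is $\varepsilon$-stationary.

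The second shows that (A2) cannot be dropped, even with random initialization.

**Theorem 3.5.** Let $\lambda=1$, $\varepsilon=1/8$, $r=K=2$ and $m=n=6$. For every $d$ there are a loss $L$ and an $M$ polynomial in $d$ with the following property. Take $\theta_0=0$ and any $Z_0$ with $\|Z_0\|\le1$ and $\sigma_2(Z_0)\ge e^{-M}$.

1. Full-batch descent with any $\eta\le1/M$ has no $\varepsilon$-stationary iterate before time $2^d$.
2. If independent noise uniform on $[-2^{-d},2^{-d}]$ is added to each entry of $\nabla_WL$, then (A1)–(A3) hold. Hence polynomially many steps suffice with high probability.

## 4 Discussion

The nuclear-norm reading of weight decay describes where SGD goes, but its speed differs sharply from the speed at which the two objectives come to agree. Agreement takes time of order $1/\lambda$, up to logarithms [1]. Optimization can take time $(1+\lambda/\varepsilon)^K$, and never more than a polynomial factor longer.

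The results have limits. They concern SGD with small steps, and do not cover AdamW. We have not optimized $C$. In a network with several heads, Theorem 3.2 applies to each head, but possibly at different steps. The examples in Section 3.4 use a nonconvex dependence on $\theta$, so they do not establish sharpness of Corollary 3.3.

## References

[1] S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces low-rank attention layers. NeurIPS 2024.

[2] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

[3] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.

[4] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[5] Q. Li, Z. Zhu, G. Tang. Geometry of factored nuclear norm regularization. arXiv:1704.01265.

[6] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

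[7] U. Jang, J. D. Lee, E. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML 2024.

[8] Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. arXiv:2305.16038.

[9] J. D. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.

[10] S. Du, C. Jin, J. D. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS 2017.

[11] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT 2015.

[12] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[13] H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML 2018.

[14] G. Zhang, S. Fattahi, R. Y. Zhang. Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification. arXiv:2206.03345.

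[15] J. Ma, G. Liang, S. Fattahi. Understanding the implicit regularization of gradient descent in over-parameterized models. arXiv:2505.17304.

[16] C. Lee, L. Liang, T. Tang, K.-C. Toh. Accelerating nuclear-norm regularized low-rank matrix optimization through Burer–Monteiro decomposition. arXiv:2204.14067.

[17] C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML 2015.

[18] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS 2021.

[19] T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.

[20] T. Han, S. Bordt, H. Zhang, S. Kakade. Weight decay improves language model plasticity. arXiv:2602.11137.

[21] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS 2023.

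[22] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR 2021.

[23] A. Douady, J. Oesterlé. Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris, 1980.

[24] A. Blumenthal, J. Xue, L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. Ann. Math., 2017.

## Appendix A. Proofs of theoretical results

### A.1 Proof of Theorem 3.2

#### A.1.1 Conventions

Write $F=\mathcal L_{L2}$ and $G_t=G(x_t;\omega_t)$. The symbol $\Pi$ denotes an orthogonal projection. Fix a measurable singular value decomposition of each $Z_t$. Set
$$\gamma=M^{-6},\quad P=M^3,\quad \nu=M^{10},\quad D=M^{11},\quad \nu'=M^{14},\quad s=M^{-c},\quad\rho=s^3 .$$
We write $X\lesssim Y$ if $X\le M^{O(1)}Y$ with an exponent independent of $c$. Choose $c$ so large that every quantity shown below to be $\lesssim s$ is at most $\gamma^3$. Then choose $C$, and finally $M_0$, sufficiently large.

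A *block* consists of $b=\lfloor1/(2M\eta)\rfloor$ steps. It lasts time $w=b\eta\in[1/(4M),1/(2M)]$. We divide the run into *windows* of $\nu$ blocks. The *horizon* of step $t$ consists of steps $t,\dots,t+\nu'b$.

Extend the run to $N=\lceil T/\eta\rceil+\nu'b$ steps. Then $N\le2T/\eta\le2e^{2M}$ and $N\eta^2\le2M^{-C}$. Call an event *negligible* if its probability is at most $e^{-M^2}$. We will exclude $O(qN^3)$ negligible events, of total probability at most $e^{-M}$.

We use (A2) as follows. Condition on the past, on $\nabla_\theta\ell(x_t;\omega_t)$, and on all samples after $\omega_t$. The subsequent trajectory is then a function of $G_t$, which has density at most $e^M$ on the ball of radius $M$. Since $e^M(2M)^{mn}\cdot2e^{-P}\le e^{-M^2}$, Fubini's theorem gives:

> **(S)** A set of values of $G_t$ is negligible if it meets every line in some fixed direction in a set of diameter at most $2e^{-P}$. The same holds if the direction lies in a fixed subspace and depends only on the component of $G_t$ orthogonal to that subspace.

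#### A.1.2 Calm steps

**Lemma A.1.** Outside negligible events, all iterates lie in $\Omega$, and for all $t\le t'\le t''\le N$:

1. $F(x_{t'})+\eta\sum_{t\le i<t'}\|\nabla F(x_i)\|^2\le F(x_t)+\rho$;
2. $\|x_{t'}-x_t+\eta\sum_{t\le i<t'}\nabla F(x_i)\|\le\rho/2$;
3. the sums $\eta\sum_{t'\le i<t''}\big(H(x_t;\omega_i)-H(x_t)\big)$ and $\eta\sum_{t'\le i<t''}\big(\nabla^2f(x_t;\omega_i)-\nabla^2F(x_t)\big)$ have norm at most $\rho$.

*Proof.* Stop the process when it leaves the ball of radius $R-1$. The Taylor remainders in the first assertion total at most $M^3N\eta^2$. All other errors are martingale sums with at most $N$ increments of size $\lesssim\eta$. Since $N\eta^2\le2M^{-C}$, Azuma's inequality, applied entrywise, gives the three bounds. The first keeps the iterates in $\Omega$, so the process never stops. ∎

Call step $t$ *calm* if $\|\nabla F(x_t)\|\le\rho$ and the iterates stay within $\rho$ of $x_t$ throughout its horizon.

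**Lemma A.2.** At most $M^{O(c)}$ windows begin with a step that is not calm.

*Proof.* Consider $\eta\sum\|\nabla F\|^2$ over the horizon of such a step.

- If the iterates move farther than $\rho$, the sum is at least $\rho^2/(4w\nu')$, by Lemma A.1(2) and Cauchy–Schwarz.
- If the initial gradient exceeds $\rho$, the sum is at least $\rho^3/(8M^2)$, because the gradient changes by at most $\eta M^2$ per step.

Each step lies in the horizons of at most $\nu'/\nu+1$ window starts. The sum over the whole run is at most $M+1$. ∎

For a calm step with iterate $\bar x$, write $\bar Z$ for its factors, $\bar H=H(\bar x)$ and $\bar S=-\nabla^2F(\bar x)$.

**Lemma A.3.** Over any block in the horizon, the product of the matrices in (1) differs from $e^{w\bar H}$ by $\lesssim\rho$. This remains true if three steps are omitted. If two trajectories use the same samples and stay within $\rho$ of $\bar x$, a block multiplies their difference by a matrix that differs from $e^{w\bar S}$ by $\lesssim\rho$.

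*Proof.* In both cases a step acts by $I+\eta X_i$. In the second, $X_i$ is the average of $-\nabla^2f(\cdot\,;\omega_i)$ over the segment joining the iterates. Let $\bar X$ be $\bar H$ or $\bar S$. By Lemma A.1(3) and (A1), the partial sums of $\eta(X_i-\bar X)$ within a block are $\lesssim\rho$.

If $\Phi_i$ is the product of the first $i$ steps, then
$$\Phi_b-(I+\eta\bar X)^b=\sum_{i<b}(I+\eta\bar X)^{b-1-i}\,\eta(X_i-\bar X)\,\Phi_i .$$
The two outer factors have norm and total variation $O(1)$. Summation by parts bounds the sum by $\lesssim\rho$. Replacing $(I+\eta\bar X)^b$ by $e^{w\bar X}$, or omitting three steps, costs $O(M\eta)$. ∎

**Lemma A.4.** Let $S$ be symmetric, of dimension at most $M$, with $\|S\|_{\rm op}\le1$ and spectral projections $\Pi_{\ge a}$. Suppose that
$$\|z_{i+1}-e^Sz_i\|\le\gamma^3\|z_i\|,\qquad\|\Pi_{\ge a}z_0\|\ge\gamma\|z_0\|$$
for some $a\in[-1,1]$. Then, for all $i$,
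$$\|\Pi_{\ge a-\gamma}z_i\|\ge\max\Big\{\gamma e^{(a-2\gamma)i}\|z_0\|,\ \tfrac\gamma2\|z_i\|\Big\}.$$

*Proof.* Some interval $(a'-g,a')\subset[a-\gamma,a]$ of length $g=\gamma/(M+1)$ contains no eigenvalue. Let $p_i$ and $p'_i$ be the norms of the components of $z_i$ above and below it. If $p_i\ge\gamma p_i'$, then $\|z_i\|\le2p_i/\gamma$, and so
$$p_{i+1}\ge(e^{a'}-2\gamma^2)p_i,\qquad\gamma p'_{i+1}\le(e^{a'-g}+2\gamma^3)p_i .$$
The first coefficient exceeds both the second and $e^{a-2\gamma}$. Induction proves the claim. ∎

#### A.1.3 Geometry of a plateau

Let $J=\operatorname{diag}(I_m,-I_n)$. For a subspace $V\subset\mathbb R^m\times\mathbb R^n$, let $V^a,V^b$ be its two coordinate projections. Define
$$\mathcal S(V)=(V^a)^\perp\times(V^b)^\perp=(V+JV)^\perp,\qquad \mathcal E(V)=\{E\in\mathbb R^{m\times n}:\widehat EV=0\}.$$
Gradient noise in $\mathcal E(V)$ does not move vectors of $V$.

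Call a calm step *stalled* if $h:=\|\nabla_WL(\bar x)\|_{\rm op}-\lambda>\varepsilon$. Its *level* $k$ is the number of singular values of $\bar Z$ above $s$. Let $y=(u,v)/\sqrt2$, where $u,v$ are top singular vectors of $-\nabla_WL(\bar x)$. Then $\bar Hy=hy$.

Throughout the horizon, $\|\bar HZ_t\|\lesssim\rho$. Let $V$ be the range of $Z_tQ$, where $Q$ has $k$ orthonormal columns and $\sigma_k(Z_tQ)\ge s/2$. For $k=0$ take $V=0$. Then
$$\|\bar H\Pi_V\|_{\rm op}\lesssim\rho/s=s^2. \tag{2}$$
We also have the identity
$$\bar HJ+J\bar H=-2\lambda J. \tag{3}$$
These have three consequences.

**(a)** By (2), $\bar H$ has $k$ eigenvalues near zero in addition to $h$. Hence $k+1\le K$.

**(b)** By (3), $\|\bar A^\top\bar A-\bar B^\top\bar B\|=\|\bar Z^\top J\bar Z\|\lesssim\rho$. If $k=r$, both Gram matrices are therefore at least $s^2/4$, and $\sigma_r(\bar A\bar B^\top)\ge s^2/4$. With (a), this is outcome 2 of the theorem. We may thus restrict attention to levels $k\le q-1$.

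**(c)** By (3), $\bar HJy=-(h+2\lambda)Jy$ and $\|(\bar H+2\lambda)\Pi_{JV}\|_{\rm op}\lesssim s^2$. Inner products between unit vectors taken from two of $V$, $JV$ and $\mathbb Ry$ are therefore $\lesssim s^2$. So there is $y'=(u',v')/\sqrt2\in\mathcal S(V)$, with $u',v'$ unit vectors, such that $\|y'-y\|\lesssim s^2$.

#### A.1.4 Moderately small directions

On a plateau, a direction that is not yet extremely small must be shrinking. Otherwise the noise would trigger an escape.

**Lemma A.5.** Outside negligible events, the following holds. Let $t_0$ be stalled at level $k\le q-1$, and let $t=t_0+ib$ with $i\le\nu'/2$. If $\sigma:=\sigma_{k+1}(Z_t)\ge e^{-2D}$, then $\sigma_{k+1}(Z_{t+b})\le e^{-\lambda w/2}\sigma$.

*Proof.* Let $V$ be the span of the top $k$ left singular vectors of $Z_t$, and put $Y=(I-\Pi_V)Z_t$. Then $\|Y\|_{\rm op}=\sigma\le2s$. Take $y'$ from (c), and set $\mathcal T=\mathcal S(V)\cap(Jy')^\perp$.

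*Case 1: $\|\Pi_{\mathcal T}Y\|_{\rm op}\le\sqrt\gamma\,\sigma$.* For a unit vector $\xi$, decompose $Y\xi$ orthogonally along $\mathcal T$, $\mathbb RJy'$ and $V+JV$. The last component is orthogonal to $V$, so its distance from $JV$ is $\lesssim s^2\sigma$. By (c), $Y\xi$ is then within $2\sqrt\gamma\sigma$ of the spectral subspace of $\bar H$ for eigenvalues at most $-\lambda$.

For the block product $\Phi$, Lemma A.3 gives
$$\|\Phi Y\|_{\rm op}\le(e^{-\lambda w}+7\sqrt\gamma)\sigma\le e^{-\lambda w/2}\sigma .$$
Since $Z_{t+b}-\Phi Y$ has rank $k$, the claim follows.

*Case 2: $\|\Pi_{\mathcal T}Y\|_{\rm op}>\sqrt\gamma\,\sigma$.* We show that the event that this case occurs and $t_0$ is calm is negligible.

Choose unit vectors $g\in\mathcal T$ and $\xi$ with $g^\top Y\xi>\sqrt\gamma\sigma$ and $Z_t\xi=Y\xi$. Write $g=(\alpha u'+g^a,\ \alpha v'+g^b)$ with $g^a\perp u'$ and $g^b\perp v'$. Put
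$$E=\sqrt2\,\big(\alpha u'v'^\top+g^av'^\top+u'g^{b\top}\big).$$
Then $E\in\mathcal E(V)$, $\widehat Ey'=g$ and $1\le\|E\|\le\sqrt2$. The perturbation $\Delta=\widehat EZ_t=\widehat EY$ satisfies
$$\|\Delta\|\le2\sigma,\qquad\langle\Delta,y'\xi^\top\rangle>\sqrt\gamma\,\sigma .$$

View $\Delta$ and $y\xi^\top$ as parameter directions with zero $\theta$-component. At $\bar x$, the derivative of $W$ in direction $y\xi^\top$ has norm at most $\|\bar Z\xi\|\le3s$. Differentiating $\nabla_ZF=-HZ$ and $\nabla_\theta F$ therefore gives $\|(\bar S-h)(y\xi^\top)\|\lesssim s$. It follows that the component of $\Delta$ on eigenvalues of $\bar S$ at least $\varepsilon/2$ has norm at least $\gamma\|\Delta\|$.

All these objects are determined before $\omega_t$ is drawn. Condition as in (S), and suppose that the later samples satisfy Lemma A.1(3) at $\bar x$. Suppose that two values $G$ and $G+\beta E$ of $G_t$ both keep the trajectory within $\rho$ of $\bar x$ until the horizon ends.

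The two trajectories differ by $\eta\beta\Delta$ at step $t+1$. Lemmas A.3 and A.4, applied over at least $\nu'/4$ blocks, yield
$$2\rho\ge\gamma\,e^{\varepsilon w\nu'/16}\,\eta|\beta|\,\sqrt\gamma\,e^{-2D}.$$
As $\varepsilon w\nu'/16\ge M^{12}/64$, this forces $|\beta|\le e^{-P}$. Now (S) applies. ∎

#### A.1.5 Extremely small directions

Fix a step $t$ and an index $j\le q$. Let $\xi_1,\dots,\xi_j$ be the top right singular vectors of $Z_t$, and put $\sigma=\sigma_j(Z_t)$. This is positive, because the matrices in (1) are invertible. Define
$$V_i=\operatorname{span}\{Z_{t+i}\xi_1,\dots,Z_{t+i}\xi_{j-1}\},\qquad z_i=Z_{t+i}\xi_j/\sigma .$$
Let $\Phi$ be the product of the matrices in (1) that takes step $t+3$ to step $t+\nu b$. Set
$$\Psi=(I-\Pi_{V_{\nu b}})\Phi,\qquad g_j=\|\Psi z_3\|=\operatorname{dist}(z_{\nu b},V_{\nu b}).$$
The next lemma says that three noisy steps make the $j$-th direction grow almost as much as the best vector in $\mathcal S(V_2)$.

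**Lemma A.6.** Outside negligible events, if $\sigma\le e^{-D}$, then
$$g_j\ge e^{-6P}\,\|\Psi\,\Pi_{\mathcal S(V_2)}\|_{\rm op}-e^{-D/2}.$$

*Proof.* **First step.** Write $z_1=(z^a,z^b)$. We claim that
$$\operatorname{dist}(z^a,V_1^a)\ge e^{-P},\qquad\operatorname{dist}(z^b,V_1^b)\ge e^{-P}. \tag{4}$$
Let $Q^a,Q^b$ be the two blocks of the matrix of top $j$ left singular vectors of $Z_t$. For the first inequality it suffices that $X=(1-\eta\lambda)Q^a+\eta G_tQ^b$ satisfies $\sigma_j(X)\ge\delta:=e^{-P}$.

Otherwise, some point $\zeta$ of a fixed $\delta$-net of the unit sphere in $\mathbb R^j$ has $\|X\zeta\|\le3\delta$. This requires $\|Q^b\zeta\|\ge1/2$, since $\|Q^a\zeta\|^2+\|Q^b\zeta\|^2=1$. It then confines the image under $G_t$ of a fixed unit vector to a ball of radius $6\delta/\eta$. The total probability is at most
$$(3/\delta)^j\,e^M(2M)^{mn}(12\delta/\eta)^m\le e^{O(M^2)-P},$$
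because $m>j$. The second inequality is symmetric.

**Second and third steps.** Define two seminorms:
$$N_3(z)=\|\Psi z\|,\qquad N_2(z)=\max_{E\in\mathcal E(V_2),\,\|E\|\le1}\|\Psi\widehat Ez\| .$$
We claim that for $i=1,2$,
$$N_{i+1}(z_{i+1})\ge e^{-2P}\max_{E\in\mathcal E(V_i),\,\|E\|\le1}N_{i+1}(\widehat Ez_i)-e^{-2D/3}. \tag{5}$$

The seminorm $N_{i+1}$ is determined by $x_{t+i+1}$, by $V_{i+1}$, and by the later samples. Condition as in (S) at step $t+i$. Split $G_{t+i}=G^\circ+G'$, with $G'\in\mathcal E(V_i)$ and $G^\circ\perp\mathcal E(V_i)$. Let $N^\circ$ be the seminorm obtained by replacing $G_{t+i}$ with $G^\circ$.

This replacement does not change $V_{i+1}$. It changes $x_{t+i+1}$ by $\lesssim\sigma$, because $\|(I-\Pi_{V_i})Z_{t+i}\|_{\rm op}\le2\sigma$. By Grönwall's inequality, the trajectory up to step $t+\nu b$ changes by at most $e^{O(\nu)}\sigma$. In particular it stays in the ball of radius $R$.

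The matrix products involved and their inverses have norm $e^{O(\nu)}$. So $\Phi$, $\Pi_{V_{\nu b}}$ and $\Psi$ also change by at most $e^{O(\nu)}\sigma$. Hence
$$|N_{i+1}(z)-N^\circ(z)|\le e^{-3D/4}\|z\| .$$

Now $N^\circ$ does not depend on $G'$, while $z_{i+1}$ is affine in $G'$ with linear part $\eta\widehat{G'}z_i$. Let the unit matrix $E_*\in\mathcal E(V_i)$ maximize $N^\circ(\widehat Ez_i)$, with value $\mu$. On each line parallel to $E_*$, the set where $N^\circ(z_{i+1})<\eta e^{-P}\mu$ has diameter at most $2e^{-P}$, by the triangle inequality. Since $\eta\ge e^{-P}$, (S) proves (5).

**Combining the steps.** The two instances of (5) give
$$g_j\ge e^{-4P}\max\|\Psi\widehat E\widehat{E'}z_1\|-2e^{-2D/3},$$
where the maximum is over unit $E\in\mathcal E(V_2)$ and $E'\in\mathcal E(V_1)$.

By (4) there is a unit vector $p\perp V_1^a$ with $p^\top z^a\ge e^{-P}$. Since $n>2j-1$, there is a unit vector $g\in\mathbb R^n$ orthogonal to $z^b$, $V_1^b$ and $V_2^b$. For any unit $p'\perp V_2^a$, the choices $E'=pg^\top$ and $E=p'g^\top$ give
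$$\widehat E\widehat{E'}z_1=(p^\top z^a)\,(p',0).$$
Exchanging the two blocks gives every direction in $\{0\}\times(V_2^b)^\perp$ in the same way. The maximum is therefore at least $\tfrac12e^{-P}\|\Psi\Pi_{\mathcal S(V_2)}\|_{\rm op}$. ∎

#### A.1.6 Volume growth

Define the log-volumes $\Lambda_j(t)=\sum_{i\le j}\log\sigma_i(Z_t)$, and put $\varepsilon'=\varepsilon(1-\frac1{2q})$.

**Proposition A.7.** Let $t_0$ be stalled at level $k\le q-1$. Then $\sigma_{k+1}(Z_{t_0})\le e^{-D}$, and for $k<j\le q$,
$$\Lambda_j(t_0+\nu b)-\Lambda_j(t_0)\ge\nu w\,\big(\varepsilon'-\lambda(j-k-1)\big). \tag{6}$$

*Proof.* We first prove (6) with $t_0$ replaced by any $t=t_0+ib$, $i\le\nu'/2$, at which $\sigma_{k+1}(Z_t)\le e^{-D}$. We use the notation of Lemma A.6.

For $j=k+1$, take $y'\in\mathcal S(V_2)$ from (c). By Lemmas A.3 and A.4, $\|\Phi y'\|\ge\gamma e^{(\varepsilon w-2\gamma)\nu}$. Moreover, its component on eigenvalues of $\bar H$ at least $\varepsilon/2$ has relative size at least $\gamma/2$. By (2), that relative size is $\lesssim s^2$ for vectors in $V_{\nu b}$. Hence $\|\Psi y'\|\ge\frac\gamma4\|\Phi y'\|$, and Lemma A.6 gives
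$$\log g_{k+1}\ge(\varepsilon w-2\gamma)\nu-7P .$$

For $j>k+1$, the spectral subspace of $\bar H$ for eigenvalues at least $-\lambda$ has dimension at least $\max(m,n)\ge3j$. It contains a unit vector $z\in\mathcal S(V_2)$ with $\Phi z\perp V_{\nu b}$, since these are at most $3(j-1)$ linear constraints. Lemma A.4 gives $\|\Psi z\|=\|\Phi z\|\ge\gamma e^{(-\lambda w-2\gamma)\nu}$. Thus
$$\log g_j\ge(-\lambda w-2\gamma)\nu-7P .$$

The number $\Lambda_j(t+\nu b)$ is at least the log-volume spanned by $Z_{t+\nu b}\xi_1,\dots,Z_{t+\nu b}\xi_j$. The log-volume of the first $k$ vectors changes by at most $1$ during the window, since $\rho\ll s/q$. Therefore
$$\Lambda_j(t+\nu b)-\Lambda_j(t)\ge-1+\sum_{i=k+1}^j\log g_i\ge\nu w\big(\varepsilon-\lambda(j-k-1)\big)-3q\gamma\nu .$$
This implies (6), because $q\le\sqrt M$ gives $3q\gamma/w\le\varepsilon/(2q)$.

Finally, suppose that $\sigma_{k+1}(Z_{t_0})>e^{-D}$. By Lemma A.5, it falls to at most $e^{-D}$ within $8M^2D$ blocks. Let $t$ be the first block boundary at which this happens.

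A block shrinks a singular value by a factor of at most $e^2$. So $\sigma_{k+1}$ stays above $e^{-2D}$ for the next $\nu$ blocks, and Lemma A.5 shows that it keeps decreasing. Hence $\Lambda_{k+1}$ increases by at most $1$ over those blocks. This contradicts (6) at $t$, since $\nu w\varepsilon'>1$. ∎

#### A.1.7 Conclusion

Suppose that neither outcome holds at the start of any of the first $\lfloor T/(\nu w)\rfloor$ windows. Then every calm start among them is stalled at a level $k\le q-1$. Let $n_k$ count those of level $k$, and put $S_j=\sum_{k<j}n_k$.

Consider $\tilde\Lambda_j=\min(\Lambda_j,-D/2)$. By (A3), it starts at its largest possible value. It changes as follows.

- In a stalled window with $k\ge j$, it is unchanged, since $\Lambda_j\ge j\log(s/2)$ throughout.
- In a stalled window with $k<j$, it obeys (6). Indeed $\Lambda_j\le q\log M-D+O(q\nu)<-D/2$ throughout.
- In any other window, it decreases by at most $2q\nu$.

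Sum these changes and apply Lemma A.2. For some $B_0=M^{O(c)}$ and all $j\le q$,
$$\sum_{k<j}n_k\big(\varepsilon'-\lambda(j-k-1)\big)\le B_0,\qquad\text{that is,}\qquad\varepsilon'S_j\le B_0+\lambda\sum_{i<j}S_i .$$
By induction,
$$S_q\le\frac{B_0}{\varepsilon'}\Big(1+\frac\lambda{\varepsilon'}\Big)^{q-1}\le\frac{2B_0}{\varepsilon'}\Big(1+\frac\lambda\varepsilon\Big)^{q-1}.$$
Adding the windows that are not calm gives $T\le M^{O(c)}(1+\lambda/\varepsilon)^{q-1}$. This is a contradiction for $C$ large. The last assertion of the theorem is Lemma A.1(1). ∎

### A.2 Proof of Corollary 3.3

Since $r\ge K$, outcome 1 holds at some $x_t$. There, $\langle\nabla F,Z_t\rangle=2\langle\nabla L,W_t\rangle+\lambda\|Z_t\|^2$. By convexity, for every $W'$,
$$F(x_t)=L(W_t)-\langle\nabla L,W_t\rangle+\tfrac12\langle\nabla F,Z_t\rangle\le L(W')+(\lambda+\varepsilon)\|W'\|_*+\frac1{2M}.$$
At the last iterate, $\mathcal L_*\le F\le F(x_t)+M^{-2}$. ∎

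### A.3 Proofs of Theorems 3.4 and 3.5

#### A.3.1 A clock

Both examples use $\theta$ to present smooth losses $L_0=0,L_1,\dots,L_d\ge0$ in succession, for prescribed durations $\tau_0,\dots,\tau_d\ge1$. Suppose that all $L_j(W_t)$ are polynomially bounded along the trajectory.

Let $I_j=[2j,2j+1]$. Choose a smooth partition of unity $(\chi_j)$ with $\chi_j=1$ on $I_j$, such that only $\chi_j,\chi_{j+1}$ are nonzero in the gap after $I_j$. Choose a smooth $\phi$ with values in $[0,1]$ that equals $1$ on the gaps and $0$ on the middle half of each $I_j$. The first three derivatives of these functions can be bounded by an absolute constant. Define
$$L(W,\theta)=\sum_j\chi_j(\theta)L_j(W)+U(\theta),\qquad -U'=\kappa\phi+\sum_jc_j\chi_j\quad\text{on }[0,2d+1].$$
Extend $U$ to a smooth, nonnegative function with quadratic growth.

Take $\kappa$ polynomially large, so that $-\partial_\theta L\ge1$ in the gaps along the trajectory. Each gap is then crossed in time at most $2$, and no iterate in a gap is $\varepsilon$-stationary.

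By continuity, choose $c_j\in[1/(2\tau_j),1/\tau_j]$ with $\int_{I_j}d\theta/(-U')=\tau_j$. A step in $I_j$ advances this integral by $\eta(1+O(\eta\kappa))$. The time spent in $I_j$ is therefore $\tau_j(1+O(\eta\kappa))$. If $\tau_0$ is polynomial and $M$ is large enough, no iterate in $I_0$ is $\varepsilon$-stationary either.

The bounds required by (A1) do not depend on the durations. In both examples we choose $M$ last, so that $\eta\le1/M$ is as small as needed.

#### A.3.2 Proof of Theorem 3.4

**The losses.** Put $\varepsilon_1=\varepsilon(1+1/K)$ and $\varepsilon_2=\varepsilon(1+2/K)$. Let $W_{[j]}$ be the leading $j\times j$ block of $W$, and let $Y_j=\operatorname{diag}(1,\dots,j)$. Denote the singular values of $Y_j-W_{[j]}$ by $s_1\ge\dots\ge s_j$, with singular vectors $u_i,v_i$. For a sufficiently small inverse polynomial $\delta$, define
$$L_j(W)=\lambda\delta\sum_i\log\big(2\cosh(s_i/\delta)\big)+\varepsilon_1\delta\log\sum_i2\cosh(s_i/\delta),\qquad1\le j\le K .$$
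These are standard smoothings of the nuclear and operator norms. They are convex and nonnegative, and their first three derivatives are polynomially bounded. We have
$$-\nabla L_j=\sum_i\mu_iu_iv_i^\top,\qquad\mu_i=\lambda\tanh(s_i/\delta)+\varepsilon_1\frac{\sinh(s_i/\delta)}{\sum_l\cosh(s_l/\delta)} .$$
In particular, $\nabla L_j$ is supported in the leading $j\times j$ block and has nuclear norm at most $j\lambda+\varepsilon_1$.

Use the clock with $a=1+\lambda/\varepsilon_2$, $o_j=\tau_0a^{j-1}$, and $\tau_j=o_{j+1}-o_j$ for $1\le j\le K$. Let $\ell=L-\langle\omega,W\rangle$. Here $\omega$ is uniform on a centered cube with $\|\omega\|\le\beta$, for a small inverse polynomial $\beta\le\lambda/2$.

Convexity gives $\langle-\nabla L_j(W),W\rangle\le L_j(0)$. Substituting this in (1) bounds $\|Z_t\|^2$ by $O(1+\max_jL_j(0)/\lambda)$, independently of $\kappa$. The clock therefore applies, and (A1)–(A3) hold with polynomial $M$.

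**The rank lags behind the clock.** For polynomially large $\tau_0$, the clock leaves $I_{j-1}$ at a time within $\beta o_j$ of $o_j$. By (1), one step increases $\Lambda_j$ by at most $\eta\sum_{i\le j}(\sigma_i(G_t)-\lambda)$. Also $\Lambda_j(0)\le0$. Hence, while $\theta\in I_j$,
$$\Lambda_j\le\varepsilon_1(o_{j+1}-o_1)-\lambda\sum_{i\le j}o_i+O\big(\beta K(1+\lambda+\varepsilon)\,o_{j+1}\big).$$
Now $\lambda\sum_{i\le j}o_i=\varepsilon_2(o_{j+1}-o_1)$ and $o_{j+1}-o_1\ge(1-1/a)o_{j+1}$. Choosing $\beta$ small and then $\tau_0$ large makes the right side at most $-K$. Thus $\sigma_j(W)\le\sigma_j(Z)^2\le1/2$, which implies $s_1\ge1/2$.

**No such iterate is $\varepsilon$-stationary.** If $j=1$ or $s_1-s_2\ge\delta\log(4K^2)$, then
$$\mu_1\ge\big(1-O(Ke^{-1/(2\delta)})\big)\Big(\lambda+\frac{\varepsilon_1}{1+1/(2K)}\Big)>\lambda+\varepsilon .$$

Otherwise $\mu_1,\mu_2\ge\lambda+\varepsilon/(16K^3)$. For $i=1,2$, the vectors $(u_i,\pm v_i)$ are then eigenvectors of $H$ with eigenvalues of magnitude at least $\varepsilon/(16K^3)$. Suppose that $\|HZ\|\le M^{-2}$. For $M$ large enough, this gives $\|Wv_i\|,\|W^\top u_i\|\le0.01$.

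The two orthonormal vectors $(u_i,v_i)/\sqrt2$ are then mapped by $\widehat{Y_j}-s_1I$ to vectors of norm at most $0.1$. So $\widehat{Y_j}$ has two eigenvalues within $0.2$ of $s_1$. This is impossible, since its eigenvalues are $\pm1,\dots,\pm j$, all simple.

No iterate is therefore $\varepsilon$-stationary until the clock leaves $I_K$. That takes time at least
$$(1-\beta)\tau_0a^K\ge(1-\beta)\tau_0e^{-2}(1+\lambda/\varepsilon)^K\ge(1+\lambda/\varepsilon)^K. \qquad∎$$

#### A.3.3 Proof of Theorem 3.5

Use the clock with $\tau_j=100\cdot2^j$ and
$$L_j(W)=\tfrac54\sqrt{(W_{ii}-10)^2+1},\qquad 1\le j\le d,$$
where $i=1$ for odd $j$ and $i=2$ for even $j$.

Without noise, the $i$-th rows of $A$ and $B$ evolve as a separate pair in (1). The norm of this pair grows at rate at most $1/4$ while a loss with index $i$ is present. It decays at rate at least $1$ otherwise.

Each growth period lasts at most $1.01\tau_j+4$. It follows a decay period of length at least $0.99\tau_j/2$. By induction no pair exceeds its initial norm, so $\|Z_t\|\le1$ and the clock applies throughout.

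In every $I_j$ with $j\ge1$, we then have $|W_{ii}|\le1/2$, and so $\|\nabla_WL\|_{\rm op}>1.2>\lambda+\varepsilon$. This proves the first assertion.

The gradient $\nabla_WL$ has rank at most $2$, and the added noise has density at most $2^{36d}$. Thus (A1)–(A3) hold with $M$ polynomial in $d$, and Theorem 3.2 gives the second assertion. ∎
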